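# TRADING DEPTH FOR WIDTH WITHOUT ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel search can save feedback rounds by evaluating more designs in each of them. The depth–width exchange theorem of Anonymous (2026) quantifies the saving: under regularity and coverage conditions, $O\big(1+d_{\rm eff}\log(W/\varepsilon)/\log(m/\nu_{\rm eff})\big)$ rounds of $m$ distinct designs reach regret $\varepsilon$. Its proof maintains a plausible set, covers that set, and prunes it with two confidence envelopes. We give a simpler proof that maintains only a ranking. Its one invariant is that every design ranked at least as high as the optimum is nearly optimal. The pigeonhole principle and one line of inequalities carry this invariant from round to round. The argument recovers the full theorem, including its explicit bound under noise. It also removes the dispersion assumption and halves the noise term.

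## 1 INTRODUCTION

When evaluations run in parallel, the duration of a search depends on how often it must stop for results. Anonymous (2026), henceforth *the source*, studies the least number $N^\star(\varepsilon,b,\delta)$ of rounds of $b$ evaluations that reach regret $\varepsilon$ with probability $1-\delta$. Its main theorem gives

$$N^\star(\varepsilon,b,\delta)=O\left(1+\frac{d_{\rm eff}\log(W/\varepsilon)}{\log(m/\nu_{\rm eff})}\right).$$

Here $m\le b$ counts the distinct designs in a round, $W$ is the range of the objective, $d_{\rm eff}$ is a dimension, and $\nu_{\rm eff}$ is a geometric overhead.

The source proves this by elimination, which creates four tasks. One must extend the observations to upper and lower envelopes, show that the optimum survives, place each batch so that it covers the survivors, and bound the regret of every survivor.

We avoid deciding which designs are plausible. The search goes down a ranking and selects each design that is not close to an earlier selection. If everything ranked above the optimum is nearly optimal, there is too little room among those designs to fill the batch without coming close to the optimum. An evaluation close to the optimum then makes the next ranking more accurate.

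Our contributions are the following:

- We prove the exchange theorem from a **single invariant**, with no plausible sets, confidence envelopes, or partition of the domain. The only outside result used is the sub-Gaussian tail bound.
- We obtain the **explicit bound under fewer assumptions**, with no larger overhead and half the noise term. The constant in the $O(\cdot)$ can be taken to be $2$.

## 2 RELATED WORK

**Batched elimination.** Batched Lipschitz Narrowing (Feng et al., 2022) has the same proof structure as the source: concentration, survival of the optimum, quality of the survivors, and a count of the survivors. Feng (2026) retains these steps with data-dependent scales. Liu et al. (2024) give a narrowing method under two-sided growth around a unique optimum. Our proof has no elimination threshold, and one pigeonhole step does the work of both survival and coverage.

**Search by rank.** The closest earlier argument is the analysis of SequOOL and StroquOOL (Bartlett et al., 2019). These methods open the best-ranked cells at each depth of a tree, without confidence bounds. The optimal cell is opened because too few cells can outrank it. We borrow this idea. Their setting supplies a hierarchical partition with bounded branching, so applying it here would require constructing such a partition and counting both its near-optimal cells and their children. We rank designs directly and use the source's covering hypothesis once, which preserves its constant.

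**Separated selection and packing.** Keeping good candidates while suppressing their neighbors is the clearing procedure of Pétrowski (1996). Krityakierne et al. (2016) also combine value and distance to select points for parallel evaluation. The use of $m+1$ separated points as an obstruction to an $m$-ball cover is classical in $k$-center approximation (Gonzalez, 1985; Hochbaum & Shmoys, 1985). Packing near-optimal sets is standard in Lipschitz optimization (Munos, 2011; Bouttier et al., 2020). Our contribution is to combine these devices into a proof of the exchange theorem.

## 3 PROBLEM FORMULATION: ROUNDS AT FIXED WIDTH

We use the source's model. An unknown objective $\bar f$ is defined on a known domain $\mathcal R_0$, the support of a reference prior. It attains its maximum at $\zeta^\star$ and has range $W=\max\bar f-\min\bar f\in(0,\infty)$. Write

$$r(\zeta):=\bar f(\zeta^\star)-\bar f(\zeta),\qquad \mathcal Z_w:=\{\zeta\in\mathcal R_0:r(\zeta)\le w\}.$$

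A known embedding $z$ gives the distance $\operatorname{dist}(\zeta,\zeta'):=\|z(\zeta)-z(\zeta')\|$.

Evaluating $\zeta$ returns $\bar f(\zeta)+\xi$, where $\xi$ is noise. Each round commits to at most $b$ evaluations before seeing any of their outcomes. We allocate them to $m$ designs with $\ell$ replicates each, so $m\ell\le b$. A horizon $T_{\max}$, fixed in advance, bounds the total number of slots.

**Definition 1 (Round complexity).** $N^\star(\varepsilon,b,\delta)$ is the least $N\ge1$ for which some $N$-round policy reports a design $\widehat\zeta$ with $\Pr(r(\widehat\zeta)>\varepsilon)\le\delta$.

Our policy uses $W$ and the constants in the assumptions. It learns everything else about $\bar f$ from evaluations.

## 4 CONDITIONS FOR THE EXCHANGE

### 4.1 Two ingredients

**Reliable local values.** The objective is $L$-Lipschitz and the noise is $\sigma$-sub-Gaussian. With probability at least $1-\delta$, every replicate average is accurate to within

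$$s:=\sigma\sqrt{2\log(2T_{\max}/\delta)/\ell}.$$

It then estimates the objective to within $Lh+s$ at all designs within distance $h$.

**Small near-optimal sets.** The set $\mathcal Z_w$ has boundedly many components and satisfies a covering bound with exponent $d_{\rm eff}$. Sharp growth bounds the diameter of each component by a multiple of $w$. The overhead $\nu_{\rm eff}$ collects the constants involved.

### 4.2 The exchange law

As in the source, put $\rho:=(\nu_{\rm eff}/m)^{1/d_{\rm eff}}$ and $\tau:=4s$. The statistical floor is $\tau/(1-\rho)$, and $\varepsilon_{\min}>0$ is the finest scale at which the covering bound is assumed.

**Theorem 1 (Depth–width exchange).** *Assume (A1), (A2), (A5) and (A6) of Appendix A.1. Suppose that $m\ell\le b$, $m>\nu_{\rm eff}$, $\varepsilon\in[\varepsilon_{\min},W)$ and $\tau/(1-\rho)<\varepsilon$. Then*

$$N^\star(\varepsilon,b,\delta)\le\left\lceil\frac{d_{\rm eff}}{\log(m/\nu_{\rm eff})}\,\min\left\{\log\frac{W}{\varepsilon-\tau/(1-\rho)},\ 2\log\frac W\varepsilon\right\}\right\rceil,\tag{1}$$

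*provided that this many rounds fit within the horizon $T_{\max}$.*

The first entry of the minimum is the explicit bound in the source's Theorem 2. The second gives its Theorem 1. The case without replication is $m=b$, $\ell=1$. The horizon proviso is also a standing requirement of the source. Appendix A.2 contains the proof.

## 5 FROM THE CONDITIONS TO A SEARCH RULE

The state of the search is a score $g:\mathcal R_0\to\mathbb R\cup\{-\infty\}$, initially zero everywhere. Only the ranking it induces matters. A round with radius $h>0$ has three steps.

1. **Select.** Start with $S=\varnothing$. Among the designs at distance greater than $h$ from every member of $S$, add one of highest score. Repeat until $|S|=m$ or no such design remains.
2. **Evaluate.** Evaluate each $u\in S$ exactly $\ell$ times, and let $\widehat f(u)$ be the average.
3. **Rescore.** Give each design the best average observed near it in this round:

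$$g^+(\zeta):=\max\{\widehat f(u):u\in S,\ \operatorname{dist}(u,\zeta)\le h\},\qquad\max\varnothing:=-\infty.\tag{2}$$

After the last round, report a member of the last batch with the largest average.

Each score takes finitely many values, so Step 1 is well defined even on an infinite domain. Ties are broken by any fixed rule. If the protocol requires exactly $m$ designs and $b$ evaluations, the spare slots are filled accordingly and their outcomes ignored.

## 6 CONCLUSION

The depth–width exchange follows from tracking which designs can outrank the optimum. Three elementary steps are shared with the source: a diameter bound, a union bound, and an affine recursion. Its four elimination tasks are replaced by the pigeonhole step and Equation (5) below.

The theorem concerns the best policy, and we prove it with a different policy from the source's. Our radii use $W$ and the covering and growth constants, which an elimination policy need not know. We make no claim about the source's practical algorithm, PWBO, or about a matching lower bound.

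## A FORMAL THEORY

### A.1 Full setup and technical statements

**Geometry and assumptions.** Abbreviate $d:=d_{\rm eff}\in(0,\infty)$. Fix a scale $s_{\rm conn}$. The *components* of a set of designs are those of the graph joining its members at distance at most $s_{\rm conn}$. Let $D(w)$ be the largest diameter of a component of $\mathcal Z_w$. We keep the source's labels for the four assumptions we use.

- **(A1) Lipschitz objective.** For all designs, $|\bar f(\zeta)-\bar f(\zeta')|\le L\operatorname{dist}(\zeta,\zeta')$.
- **(A2) Noise.** Given the assignments made so far and all preceding noise variables, each noise variable satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
- **(A5) Covering.** For $w\in[\varepsilon_{\min},W]$, the set $\mathcal Z_w$ has at most $\nu$ components. For each $t>0$, its image $z(\mathcal Z_w)$ is covered by at most $C_0\nu\max\{1,(D(w)/t)^d\}$ balls of radius $t$.
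- **(A6) Sharp growth.** On each component $K$ of $\mathcal R_0$, a maximizer $\zeta_K^\star$ satisfies $\bar f(\zeta_K^\star)-\bar f(\zeta)\ge\mu\operatorname{dist}(\zeta,\zeta_K^\star)$ for all $\zeta\in K$.

Here $0<\mu\le L$, and we write $\chi:=L/\mu\ge1$. The inequality $\mu\le L$ follows from (A1) and (A6) whenever a component contains two points at positive distance, which the source's choice of $s_{\rm conn}$ ensures.

We do not use the envelope clause of the source's (A2) or its dispersion assumption (A4). Its prior-mass assumption (A3) serves here only to name the exponent $d$.

**Constants.** The source's overhead is $\nu_{\rm eff}=C_1\nu(8\kappa_0\chi)^d$, where $C_1\ge C_0$ and $\kappa_0\ge1$ is the approximation factor in (A4). We work with

$$\nu_0:=C_0\nu(8\chi)^d\le\nu_{\rm eff},\qquad\rho_0:=(\nu_0/m)^{1/d}\le\rho,$$

and assume only $m>\nu_0$, so that $\rho_0<1$.

**The invariant.** Say that a score $g$ is *$w$-accurate* if, for every design $\zeta$,

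$$g(\zeta)\ge g(\zeta^\star)\quad\Longrightarrow\quad r(\zeta)\le w.\tag{3}$$

**Lemma 1 (One round improves the ranking).** *Assume (A1), (A5) and (A6). Let $g$ be $w$-accurate, where $w\in[\varepsilon_{\min},W]$, and run a round with radius $h=\rho_0w/(2L)$. If $|\widehat f-\bar f|\le s$ on the selected set $S$, then $g^+$ is $(\rho_0w+2s)$-accurate.*

**Theorem 2 (Technical upper bound).** *Assume (A1), (A2), (A5) and (A6), with $m\ell\le b$ and $m>\nu_0$. Let $\varphi:=2s/(1-\rho_0)$, and let $\varepsilon\in[\varepsilon_{\min},W)$ exceed $\varphi$. Define*

$$w_n:=\varphi+\rho_0^{\,n}(W-\varphi),\qquad N:=\left\lceil\frac{d}{\log(m/\nu_0)}\log\frac{W-\varphi}{\varepsilon-\varphi}\right\rceil,\tag{4}$$

*and suppose that $Nb\le T_{\max}$. Run the rule of Section 5 for $N$ rounds, with radius $\rho_0w_{n-1}/(2L)$ in round $n$. Then its report has regret at most $\varepsilon$ with probability at least $1-\delta$.*

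### A.2 Proof of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1.* **The set $\mathcal Z_w$ is covered by $m$ balls of radius $h/2$.** Each component of $\mathcal Z_w$ lies in a component $K$ of $\mathcal R_0$, and by (A6) its points are within $w/\mu$ of $\zeta_K^\star$. Hence $D(w)\le2w/\mu$, which gives $D(w)/(h/2)\le8\chi/\rho_0$. Since $8\chi/\rho_0\ge1$, (A5) provides a cover by at most $C_0\nu(8\chi/\rho_0)^d=m$ balls.

**Some $u\in S$ is within $h$ of $\zeta^\star$.** Otherwise $\zeta^\star$ remained available throughout selection. So $m$ designs were selected, each with score at least $g(\zeta^\star)$. By (3), $S\cup\{\zeta^\star\}$ then consists of $m+1$ points of $\mathcal Z_w$ at pairwise distances greater than $h$. Two of them share a ball of radius $h/2$, a contradiction.

**The new score is accurate.** Suppose $g^+(\zeta)\ge g^+(\zeta^\star)$. As $g^+(\zeta^\star)\ge\widehat f(u)$, Equation (2) gives some $v\in S$ within $h$ of $\zeta$ with $\widehat f(v)\ge\widehat f(u)$. By (A1),

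$$\bar f(\zeta)\ \ge\ \widehat f(v)-Lh-s\ \ge\ \widehat f(u)-Lh-s\ \ge\ \bar f(\zeta^\star)-2Lh-2s.\tag{5}$$

Since $2Lh=\rho_0w$, this proves the lemma. □

*Proof of Theorem 2.* Each batch is determined by the earlier rounds. Conditionally on them, (A2) and the sub-Gaussian tail bound show that a given average errs by more than $s$ with probability at most $2e^{-\ell s^2/(2\sigma^2)}=\delta/T_{\max}$. (For $\sigma=0$ there is no error.) There are at most $Nm\le T_{\max}$ averages, so with probability at least $1-\delta$ all are accurate to within $s$. Assume this event.

By (4), we have $w_0=W$ and $w_n=\rho_0w_{n-1}+2s$, and $N$ is the first index with $w_N\le\varepsilon$. In particular $w_0,\dots,w_{N-1}\in[\varepsilon_{\min},W]$. The initial score is $W$-accurate because every regret is at most $W$. Applying Lemma 1 in each round shows that the final score is $w_N$-accurate. The reported design maximizes that score by (2), so its regret is at most $w_N\le\varepsilon$. □

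*Proof of Theorem 1.* We have $\nu_0\le\nu_{\rm eff}<m$ and $2\varphi\le\tau/(1-\rho)<\varepsilon$. Therefore

$$\frac{W-\varphi}{\varepsilon-\varphi}\le\frac{W}{\varepsilon-\tau/(1-\rho)}\qquad\text{and}\qquad\frac{W-\varphi}{\varepsilon-\varphi}=1+\frac{W-\varepsilon}{\varepsilon-\varphi}\le\frac{2W}{\varepsilon}-1\le\Big(\frac W\varepsilon\Big)^2.$$

Thus $N$ in (4) is at most the right-hand side of (1). It fits within the horizon, and Theorem 2 gives $N^\star(\varepsilon,b,\delta)\le N$. □
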